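# Scale-sensitive Dimensions and the Distance to Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of $[0,1]$-valued functions is learnable exactly when its $P_\gamma$-dimension is finite at every scale $\gamma$. Finiteness at a single scale $\gamma$ gives learnability to accuracy $O(\gamma)$, and the obvious examples are small uniform perturbations of learnable classes. We ask which classes arise in this way, that is, how far a given class is from the nearest learnable one. We give an exact formula for this distance in terms of finite configurations called chains. We then prove that no dimension can replace the formula. Closeness to a learnable class is a complete analytic property, and no Borel criterion distinguishes distance at most $\gamma$ from the largest possible distance, $1/2$. This holds even among classes of dimension at most 3 at all scales above $\gamma$. In contrast, for every $\epsilon>0$, the distance to the classes enjoying uniform convergence to accuracy $\epsilon$ is characterized by a dimension with two parameters.

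**Keywords:** Glivenko-Cantelli classes, fat-shattering dimension, uniform approximation, agnostic learning, analytic sets.

## 1 Introduction

A family of models may be too rich to be learned to every accuracy and still be learnable to the accuracy one needs. Alon, Ben-David, Cesa-Bianchi, and Haussler [2] made this precise using the $P_\gamma$-dimension of Kearns and Schapire [11]. If this dimension is finite at all scales, the class is a uniform Glivenko-Cantelli class and is learnable. If it is finite at the scale $\gamma$, both properties hold up to an error $O(\gamma)$.

Consider an engineer who fits a numerical simulator to data. The underlying physical models form a learnable class, but rounding disturbs each output by up to $\delta$ in an erratic way. The simulator then has finite dimension at every scale above $\delta$, and perhaps at none below. Here the failure of learnability is superficial, since a small correction of each function removes it. Suppose now that she is handed only the simulator. Can she tell from its combinatorial structure whether a small correction exists?

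To our knowledge this question has not been asked. One would expect the necessary correction to be comparable to the scale at which the dimension becomes infinite, or at least to be measured by some other dimension. We show that both expectations are wrong, and we determine what does measure it.

The size of the correction equals an expression in finite configurations that generalize shattered sets (Theorem 2.1). This expression has one quantifier over infinite sequences. The quantifier disappears if the corrected class need only obey a uniform law of large numbers to a fixed positive accuracy. For learnability itself it cannot be removed, even approximately (Theorem 2.2). As a consequence, there is a computable class close to a learnable one for which every learnable approximation better than the constant $1/2$ has dimensions exceeding all computable, and even all hyperarithmetic, bounds (Theorem 4.2).

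The closest earlier work concerns partial concept classes. Alon, Hanneke, Holzman, and Moran [3] found partial classes of VC-dimension 1 with no Boolean completion of finite VC-dimension. Cheung, Hatami, Hatami, and Hosseini [9] and, by Ramsey arguments, Bourneuf, Kiladjian, and Thomassé [8] gave such examples of bounded Littlestone dimension. The sharp relation between scale and accuracy is due to Aiyer, Mansour, Moran, Shao, and Waknine [1], with optimal sample sizes in [4]. Combining [3] with the entropy bounds of [1] gives a class of finite dimension above the scale $1/4$ at distance $1/2$ from the learnable classes. We know of no earlier example with a larger ratio between these two quantities. Astala and Tylli [6] found an analogous discrepancy for weak compactness in Banach spaces. Dimensions have been ruled out for other learning problems, by different methods, in [7, 15].

Our positive results use linear programming duality and the generalized Sauer lemma of [2]. The graph of colours in the proof of Theorem 2.1 is modelled on the independence pairs of Kerr and Li [13]. A theorem of Darji and García-Ramos [10] on completely positive entropy suggested looking for a non-Borel phenomenon. Our negative results rest on an explicit bipartite graph (Lemma 3.5). It is similar in purpose to the sparse Ramsey systems of Reiher and Rödl [16], and is defined by bilinear equations in the manner of [14].

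## 2 The distance from uniform Glivenko-Cantelli classes

Let $\mathcal F$ be a nonempty class of functions from $X$ to $[0,1]$. To avoid questions of measurability, we take $X$ countable. We index the class by a set $Y$, allowing repetitions, and identify it with the matrix $F(x,y)=f_y(x)$. For a finitely supported signed measure $\mu$ on $X\times Y$, we write $F(\mu)$ for the integral of $F$.

Points $x_1,\dots,x_d$ are *$P_\gamma$-shattered* if there are $r_1,\dots,r_d\in[0,1]$ with the following property: for each $A\subseteq\{1,\dots,d\}$, some $f\in\mathcal F$ has $f(x_i)\ge r_i+\gamma$ for $i\in A$ and $f(x_i)\le r_i-\gamma$ for $i\notin A$. The supremum of such $d$ is $P_\gamma\text{-dim}(\mathcal F)$. The *critical scale* is

$$\gamma^*(\mathcal F)=\inf\{\gamma>0: P_\gamma\text{-dim}(\mathcal F)<\infty\}.$$

By [2], $\mathcal F$ is a uniform Glivenko-Cantelli class if and only if it is learnable, and if and only if $\gamma^*(\mathcal F)=0$. In general, empirical means converge to expectations, uniformly over functions and distributions, to accuracy exactly $2\gamma^*(\mathcal F)$ [1, Theorem 1].

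A class $\mathcal G\subseteq[0,1]^X$ *$\delta$-approximates* $\mathcal F$ if every $f\in\mathcal F$ is within $\delta$ of some $g\in\mathcal G$ in the supremum norm. For $\eta\ge0$, put

$$\Delta_\eta(\mathcal F)=\inf\{\delta:\ \mathcal F\text{ is }\delta\text{-approximated by some }\mathcal G\text{ with }\gamma^*(\mathcal G)\le\eta\}.$$

We call $\Delta_0(\mathcal F)$ the *distance to learnability*. Directly from the definitions, and by using the constant function $1/2$,

$$\gamma^*(\mathcal F)\le\Delta_0(\mathcal F)\le 1/2 .$$

The following configurations determine these distances.

- A *block* $B$ of *width* $k$ consists of points $x_1,\dots,x_k\in X$ and indices $y_\sigma\in Y$ for $\sigma\in\{0,1\}^k$, with repetitions allowed. Its *lower half* $B^-$ is the law of $(x_i,y_\sigma)$ when $(i,\sigma)$ is uniform subject to $\sigma(i)=0$. Its *upper half* $B^+$ is defined likewise with $\sigma(i)=1$.
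- A *layer* $\pi$ of width $k$ is a finitely supported probability distribution on blocks of width $k$. Its halves $\pi^-$ and $\pi^+$ are the corresponding mixtures.
- A *chain* of *length* $L$ is a sequence of layers $\pi_1,\dots,\pi_L$, possibly of different widths, with $\pi_l^+=\pi_{l+1}^-$ for all $l<L$. Its *height* is $\frac12\big(F(\pi_L^+)-F(\pi_1^-)\big)$.

Thus a $P_\gamma$-shattered set gives a chain of length one and height at least $\gamma$.

Let $C_{\gamma,L}\text{-dim}(\mathcal F)$ be the supremum of those $k$ for which some chain of $L$ layers, all of width $k$, has height at least $\gamma$. Put

$$\gamma_L(\mathcal F)=\inf\{\gamma>0: C_{\gamma,L}\text{-dim}(\mathcal F)<\infty\},\qquad \gamma_0(\mathcal F)=0 .$$

Finally, let $K=(K_1,K_2,\dots)$ be a nondecreasing sequence of positive integers. A chain is *$K$-wide* if, for every $m$ up to its length, its $m$-th narrowest layer has width at least $K_m$.

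**Theorem 2.1** *For every class $\mathcal F$:*

1. $\displaystyle\Delta_0(\mathcal F)=\inf_K\ \sup\{\text{heights of }K\text{-wide chains}\}$.
2. *For every $\eta>0$,* $\displaystyle\ \Delta_\eta(\mathcal F)=\max_{L\ge0}\big(\gamma_L(\mathcal F)-L\eta\big)$.

The proofs are given in the next section. We first show by an example that long chains detect something that shattered sets do not.

**Example 2.1** Fix an integer $N\ge2$ and put $\gamma=1/(2N)$ and $M=2\cdot3^N$. Let $X=Y$ be the set of finitely supported sequences over $\mathbb Z_M$. Let $\rho(x,y)$ be the largest cyclic distance between corresponding coordinates, and set

$$F(x,y)=\tfrac1N\log_3\max\{1,\rho(x,y)\}.$$

Then $P_{\gamma'}\text{-dim}(\mathcal F)\le1$ for all $\gamma'>\gamma$, by the triangle inequality (compare [5]). Indeed, if $x,x'$ were shattered, then after possibly exchanging them there would be radii $r\le r'$ and points $y,y'$ with

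$$\rho(x,y),\ \rho(x,y')\le r,\qquad \rho(x',y)\le r',\qquad \rho(x',y')>3r',$$

which is impossible.

Now fix $k$. Let $v(i,\sigma)$ be the sign vector $2\sigma-\mathbf 1$ with 2 added to coordinate $i$. Its supremum norm is $3^{\sigma(i)}$. Let $\mu_j$ be the law of $(x,\ x+v_1\otimes\dots\otimes v_N)$, where $x$ is uniform on $\mathbb Z_M^{k^N}$ and the $v_l$ are independent, each drawn from a uniform pair $(i,\sigma)$ with $\sigma(i)=1$ if $l\le j$ and $\sigma(i)=0$ otherwise. Then $F=j/N$ on the support of $\mu_j$.

When all factors but the $j$-th are fixed, the tensor has the form $a_i+b_\sigma$. The blocks $x_i=w-a_i$, $y_\sigma=w+b_\sigma$, with $w$ uniform and the other factors random, therefore form a layer with halves $\mu_{j-1}$ and $\mu_j$. Hence $\gamma_N(\mathcal F)=1/2$ and $\Delta_0(\mathcal F)=1/2$.

Part 2 of Theorem 2.1 gives $\lim_{\eta\downarrow0}\Delta_\eta=\sup_L\gamma_L$, and it is tempting to guess that this limit is $\Delta_0$. Our main result excludes this guess and every other of its kind. A *tree* is a nonempty set of finite sequences of positive integers, closed under taking initial segments.

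**Theorem 2.2** *Let $N\ge2$ be an integer and $\gamma=1/(2N)$. To each tree $T$ one can assign a class $\mathcal F_T$ with matrix $F_T:\mathbb N\times\mathbb N\to\{0,\frac1N,\dots,1\}$, each entry being computed by a fixed algorithm from finitely many membership queries to $T$, so that:*

1. *$P_{\gamma'}\text{-dim}(\mathcal F_T)\le3$ for all $\gamma'>\gamma$.*
2. *If $T$ has an infinite branch, then $\Delta_0(\mathcal F_T)\le\gamma$.*
3. *If $T$ has no infinite branch, then $\Delta_0(\mathcal F_T)=1/2$.*
4. *If $T$ has nodes of every length, then $\Delta_\eta(\mathcal F_T)\le\gamma$ for all $\eta>0$.*

For instance, take the tree of sequences whose length does not exceed their first term. Its class has $\Delta_\eta\le\gamma$ for all $\eta>0$, and yet $\Delta_0=1/2$.

**Corollary 2.1** *For $0<\delta\le1/2$, the set of matrices in $[0,1]^{\mathbb N\times\mathbb N}$ with $\Delta_0<\delta$ is complete analytic. No Borel set contains all these matrices and none with $\Delta_0=1/2$.*

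To interpret this, call a *dimension* any quantity of the form $\sup d(A)$, where $A$ ranges over the finite submatrices of $F$ and $d$ is an arbitrary function. This includes the $P_\gamma$-, $V_\gamma$- and $C_{\gamma,L}$-dimensions, sequential dimensions, packing numbers on $n$ points, and Rademacher averages. On matrices with a fixed finite set of values, the condition that a dimension exceeds a given number is open. Any criterion built from countably many such conditions by negations, countable conjunctions and countable disjunctions is therefore Borel. By Theorem 2.2, no such criterion separates $\Delta_0\le\gamma$ from $\Delta_0=1/2$.

We can also say exactly how much the critical scale alone reveals.

**Theorem 2.3** *For $0<\gamma\le1/2$ and $\eta\ge0$, the largest value of $\Delta_\eta(\mathcal F)$ among classes with $\gamma^*(\mathcal F)\le\gamma$ is*

$$\max_{L\ge0}\big(\min\{L\gamma,1/2\}-L\eta\big).$$

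We close this section with a known fact. Put $R_k(\mathcal F)=\frac12\sup_B\big(F(B^+)-F(B^-)\big)$, where $B$ ranges over blocks of width $k$. This is the worst-case Rademacher average $\sup_{x_1,\dots,x_k}\boldsymbol E\sup_f\frac1k\sum_i\varepsilon_if(x_i)$.

**Lemma 2.1 ([1])** $\lim_{k\to\infty}R_k(\mathcal F)=\gamma^*(\mathcal F)$. *In particular, $\gamma_1=\gamma^*$.*

**Proof.** Shattered sets give $R_k\ge\gamma^*$. If $\gamma>\gamma^*$, then by [1, Theorem 2] the restriction of $\mathcal F$ to any $k$ points is covered by $2^{O(\log^2k)}$ sup-norm balls of radius $\gamma$. (The shattering scale in [1] is twice ours.) The standard bound on the Rademacher average of a finite set gives $R_k\le\gamma+O(\log k/\sqrt k)$. □

When $\gamma^*=0$, the covering bound of [2, Section 3] suffices for this proof.

## 3 Proof of the main theorems

We first show that chains obstruct approximation, and then that nothing else does. The last part of the section constructs classes containing prescribed chains and essentially no other shattering.

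**Lemma 3.1** *If $\mathcal G$ $\delta$-approximates $\mathcal F$, then a chain of $\mathcal F$ with widths $k_1,\dots,k_L$ has height at most $\delta+\sum_lR_{k_l}(\mathcal G)$.*

**Proof.** Choose a matrix $G$ with columns in $\mathcal G$ and $|G-F|\le\delta$. Since consecutive halves agree,

$$F(\pi_L^+)-F(\pi_1^-)\le2\delta+\sum_l\big(G(\pi_l^+)-G(\pi_l^-)\big)\le 2\delta+2\sum_lR_{k_l}(\mathcal G).\qquad\square$$

We use duality in the following standard form.

**Lemma 3.2** *Consider a family of affine functions on a product of compact intervals, each depending on finitely many coordinates. If no point makes them all nonpositive, then some convex combination of finitely many of them is positive everywhere.*

**Proof.** By compactness, some finite subfamily already has a positive maximum at every point. Apply the minimax theorem to this subfamily. □

A block is *constant* if all its $x_i$ are equal and all its $y_\sigma$ are equal. Constant blocks exist in every width. By mixing them, any finitely supported measure on $X\times Y$ can be added to both halves of a layer, up to normalization.

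**Proof of Theorem 2.1, part 1.** Suppose that $\mathcal G$ $\delta$-approximates $\mathcal F$ and $\gamma^*(\mathcal G)=0$. Given $\tau>0$, Lemma 2.1 provides $K$ with $R_k(\mathcal G)\le\tau2^{-m}$ for all $k\ge K_m$. By Lemma 3.1, every $K$-wide chain has height at most $\delta+\tau$. This proves that $\Delta_0$ is at least the stated expression.

Conversely, fix $K$, and let $H\ge0$ be the supremum of the heights of $K$-wide chains. Fix $\theta>0$ and put

$$\delta=(1+\theta)H,\qquad M_j=\lceil4^j/\theta\rceil,\qquad k_j=K_{M_1+\dots+M_j}\quad(j\ge1).$$

We claim that some real matrix $G$ with $|G-F|\le\delta$ satisfies

$$G(B^+)-G(B^-)\le2^{1-j}\quad\text{for all $j$ and all blocks $B$ of width }k_j. \tag{1}$$

Given the claim, truncate $G$ to $[0,1]$. The resulting class $\delta$-approximates $\mathcal F$. It cannot $P_\gamma$-shatter $k_j$ points with $\gamma>2^{-j}$, because the shattering inequalities would also hold before truncation and would contradict (1). Its critical scale is therefore 0. Hence $\Delta_0\le(1+\theta)H$, which suffices.

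Suppose the claim fails. By Lemma 3.2 there are weights $w_1,\dots,w_J\ge0$ and layers $\pi_j$ of width $k_j$ such that $\nu=\sum_jw_j(\pi_j^+-\pi_j^-)$ satisfies

$$F(\nu)-\delta\|\nu\|_1>\sum_j2^{1-j}w_j .$$

The measure $\nu$ is nonzero and has total mass zero. After rescaling the weights, $\nu=\mu'-\mu$ for disjointly supported probability measures $\mu$ and $\mu'$. Then $F(\nu)>2\delta$. Since $F(\nu)\le1$, we also have $w_j<2^{j-1}$. Consequently the measure

$$\kappa=\sum_j\frac{w_j}{M_j}\,\pi_j^+$$

has mass $c\le\theta$.

We now build a chain from $\mu+\kappa$ to $\mu'+\kappa$. For each $j\le J$, schedule an event of kind $j$ at each of the times $1/M_j,2/M_j,\dots,1$. Process the events in order of time, breaking ties arbitrarily. Start from the measure $\mu+\kappa$, and at an event of kind $j$ add $(w_j/M_j)(\pi_j^+-\pi_j^-)$. The final measure is $\mu'+\kappa$.

Just before an event at time $t$, let $m_j$ be the number of events of kind $j$ already processed, and put $a_j=tM_j-m_j\in[0,1]$. The current measure is

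$$(1-t)\mu+t\mu'+\sum_j\frac{w_j}{M_j}\big((1-a_j)\pi_j^++a_j\pi_j^-\big).$$

If the event has kind $j$, then $a_j=1$, so this measure dominates $(w_j/M_j)\pi_j^-$. Give $\pi_j$ the weight $w_j/M_j$, carry the rest of the current measure by constant blocks of width $k_j$, and divide by $1+c$. The halves of the resulting layer are the normalized measures before and after the event.

These layers form a chain with $M_j$ layers of width $k_j$ for each $j\le J$. It is $K$-wide by the choice of the $k_j$. Its height is

$$\frac{F(\nu)}{2(1+c)}>\frac{\delta}{1+\theta}=H,$$

a contradiction. □

This argument uses a great many layers. In part 2 each layer costs $\eta$, so a different argument is needed. It relies on the following case of the generalized Sauer lemma.

**Lemma 3.3 ([2, Section 3])** *Fix $d$. Consider a set of functions from an $n$-point domain to $\{1,2,3\}$, any two of which differ by 2 at some point. If no $d+1$ points carry all the patterns in $\{1,3\}^{d+1}$, then the set has size $2^{O(\log^2n)}$.*

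Let $h_{L,k}\in[0,1/2]$ be the supremum of the heights of chains of $L$ layers of width $k$. Thus $\gamma_L=\limsup_kh_{L,k}$.

**Lemma 3.4** *For all $L,k\ge1$ there are matrices $U_0,\dots,U_L:X\times Y\to[-1,1]$, with $U_0=U_L=F$, such that all blocks $B_1,\dots,B_L$ of width $k$ satisfy*

$$\sum_{l=1}^L\big(U_l(B_l^+)-U_{l-1}(B_l^-)\big)\le2h_{L,k}.$$

**Proof.** Suppose not. Apply Lemma 3.2 and minimize the resulting combination over $U_1,\dots,U_{L-1}$. This gives layers $\pi_1,\dots,\pi_L$ of width $k$ with

$$F(\pi_L^+)-F(\pi_1^-)>2h_{L,k}+2\theta,\qquad\text{where }\ 2\theta=\sum_{j<L}\|\pi_j^+-\pi_{j+1}^-\|_1 .$$

Write $\pi_j^+-\pi_{j+1}^-=a_j-b_j$, where $a_j$ and $b_j$ are the positive and negative parts. They have equal mass. Using constant blocks, add $\sum_{j<l}a_j+\sum_{j\ge l}b_j$ to both halves of $\pi_l$.

Consecutive halves now agree, and every layer has mass $1+\theta$. The difference between the integrals of $F$ over the last and first halves has dropped by at most $\theta$. It therefore exceeds $2h_{L,k}+\theta\ge2h_{L,k}(1+\theta)$. After normalization this contradicts the definition of $h_{L,k}$. □

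**Proof of Theorem 2.1, part 2.** Let $D=\max_{L\ge0}(\gamma_L-L\eta)$. Lemmas 2.1 and 3.1 give $\Delta_\eta\ge D$.

For the converse, fix $\tau>0$ and put $L_0=\lceil1/(2\eta)\rceil$ and $\delta=D+(L_0+1)\tau$. Choose $k$ so that $h_{L,k}\le D+L\eta+\tau$ for $1\le L\le L_0$, and take the matrices of Lemma 3.4 for each such $L$.

Partition $X\times Y$ into finitely many nonempty colour classes, on each of which all these matrices, including $F$, vary by at most $\tau$. Choose a representative of each colour $c$, and write $F(c)$ for the value of $F$ there. Call colours $c,c'$ *adjacent* if some block of width $k$ has its lower half supported in $c$ and its upper half in $c'$. This relation is reflexive, by constant blocks, and symmetric, by complementing $\sigma$.

Consider a walk $c_0,\dots,c_L$ with $1\le L\le L_0$. Apply Lemma 3.4 to blocks witnessing its steps, and replace each half by the representative of its colour. The sum telescopes, giving $F(c_L)-F(c_0)\le2h_{L,k}+2L\tau$. Hence

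$$F(c_L)-F(c_0)\le2\delta+2L\eta. \tag{2}$$

Inequality (2) is trivial for $L=0$ and for $L>L_0$, so it holds for all walks. Using the distance in the graph of colours, define

$$\phi(c)=\min\Big\{1,\ \min_{c'}\big(F(c')+\delta+2\eta\operatorname{dist}(c',c)\big)\Big\}.$$

By (2), $|\phi(c)-F(c)|\le\delta$. Also, $\phi$ changes by at most $2\eta$ between adjacent colours. Let $G(x,y)$ be the value of $\phi$ at the colour of $(x,y)$. The corresponding class $\mathcal G$ $(\delta+\tau)$-approximates $\mathcal F$.

It remains to show that $\gamma^*(\mathcal G)\le\eta$. Let $\gamma>\eta$, and suppose $x_1,\dots,x_m$ are $P_\gamma$-shattered by $2^m$ columns of $G$. To each such column $y$ associate a function on the triples $(i,c,c')$ with $c,c'$ nonadjacent. Its value is 1 if $(x_i,y)$ has colour $c$, is 3 if $(x_i,y)$ has colour $c'$, and is 2 otherwise.

Any two of the columns have nonadjacent colours at some $x_i$, so their functions differ by 2 somewhere. A set of triples carrying all patterns of 1's and 3's has fewer than $k$ members with a given pair $(c,c')$, since otherwise $c$ and $c'$ would be adjacent. Its size is thus bounded independently of $m$. Lemma 3.3 gives $2^m\le2^{O(\log^2m)}$, so $m$ is bounded. Letting $\tau\to0$ completes the proof. □

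We come to the main construction. In a chain, each intermediate half must be decomposed into blocks in two ways. We need to arrange this without creating any further large shattered sets.

**Lemma 3.5** *Given positive integers $k_1,\dots,k_L$, one can construct a finite bipartite graph with sides $X$ and $Y$, a partition of its edges into nonempty levels $0,\dots,L$, and for each $l$ a family of blocks of width $k_l$, called $l$-cells, such that:*

1. *Each cell is a complete bipartite subgraph without repeated vertices. The lower halves of the $l$-cells partition level $l-1$, and their upper halves partition level $l$.*
2. *Distinct cells share at most one edge.*
3. *Every 4-cycle lies in a cell.*

**Proof.** Put $I_l=\{1,\dots,k_l\}$, $\Sigma_l=\{0,1\}^{k_l}$ and $W=\prod_l(I_l\sqcup\Sigma_l)$. A *box* is a set

$$e=\{i_1,\sigma_1\}\times\dots\times\{i_L,\sigma_L\}\subseteq W,\qquad i_l\in I_l,\ \sigma_l\in\Sigma_l .$$

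We identify a box with its indicator vector in $\mathbb F_3^W$ and write $e_l$ for its $l$-th factor. The box has *level $j$* if $\sigma_l(i_l)=1$ for $l\le j$ and $\sigma_l(i_l)=0$ for $l>j$. Let $E$ be the set of boxes that have a level.

Direction $l$ is *free* for $e\in E$ if $e$ has level $l-1$ or $l$. Let $e^l[i,\sigma]$ denote $e$ with its $l$-th factor replaced by $\{i,\sigma\}$. If $l$ is free for $e$, then $e^l[i,\sigma]$ has level $l-1+\sigma(i)$, so $l$ is free for it too.

Two points of a box are *opposite* if they differ in every coordinate. Such a pair determines the box. Let $Q$ be the set of ordered pairs $(q,\bar q)$ of opposite points of boxes $e\in E$ such that $q_l\in\Sigma_l$ for every direction $l$ that is free for $e$.

Let $X$ and $Y$ be copies of $\mathbb F_3^W\times\mathbb F_3^Q$. Join $x=(u,\alpha)$ to $y=(v,\beta)$ when

$$v-u\in E\qquad\text{and}\qquad(\beta-\alpha)(q,\bar q)=u(q)\,v(\bar q)\ \text{ for all }(q,\bar q)\in Q. \tag{3}$$

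The box $v-u$ is the *type* of the edge, and its level is the level of the edge. Each vertex lies on exactly one edge of each type.

An *$l$-cell* is a block of width $k_l$ in which every $(x_i,y_\sigma)$ is an edge of type $e^l[i,\sigma]$, for a fixed $e$ for which $l$ is free. Its edges have distinct types, so its vertices are distinct. Any one of its edges determines it among the $l$-cells. The types of any two of its edges differ exactly in factor $l$, and so determine $l$. This proves part 2.

For part 1, we must show that an edge $((u,\alpha),(v,\beta))$ of type $e$ lies in an $l$-cell whenever $l$ is free for $e$. For $w\in I_l\sqcup\Sigma_l$, let $c_w$ be the indicator of the set obtained from $e$ by replacing its $l$-th factor with $\{w\}$. Writing $e_l=\{i_0,\sigma_0\}$, put

$$u_i=u+c_{i_0}-c_i,\qquad v_\sigma=v-c_{\sigma_0}+c_\sigma .$$

Then $v_\sigma-u_i=c_i+c_\sigma=e^l[i,\sigma]$.

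Fix $(q,\bar q)\in Q$, and suppose that $u_i(q)$ varies with $i$ and $v_\sigma(\bar q)$ varies with $\sigma$. Then $q$ lies in the support of some $c_i$, and $\bar q$ in that of some $c_\sigma$. So $q$ and $\bar q$ are opposite points of $e^l[i,\sigma]$, with $q_l\in I_l$. Since $l$ is free for this box, this contradicts the definition of $Q$.

Hence each product $u_i(q)v_\sigma(\bar q)$ depends on at most one of $i$ and $\sigma$. We can therefore choose vectors $\alpha_i$ and $\beta_\sigma$, with $\alpha_{i_0}=\alpha$, so that all pairs $(u_i,\alpha_i),(v_\sigma,\beta_\sigma)$ satisfy (3). Necessarily $\beta_{\sigma_0}=\beta$, and we have the required cell.

For part 3, take a 4-cycle on $x,x',y,y'$, with first components $u,u',v,v'$. Let $e,f,f',e'$ be the types of $xy,\ xy',\ x'y,\ x'y'$ respectively. Then $e+e'=f+f'$ over $\mathbb F_3$. Both sides have entries in $\{0,1,2\}$, so the identity also holds over the integers. In particular $f,f'\subseteq e\cup e'$. Moreover, $f$ differs from $e$ and from $e'$, because distinct edges at a vertex have distinct types.

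If $f_l\ne e_l$ and $f_m\ne e'_m$ for some $l\ne m$, then $f$ has a point outside $e\cup e'$. So there is one direction $l$ outside which $e,e',f$, and hence also $f'$, agree. Write $e_l=\{i,\sigma\}$ and $e'_l=\{i',\sigma'\}$. Then $i\ne i'$ and $\sigma\ne\sigma'$, and $f_l,f'_l$ are $\{i,\sigma'\}$ and $\{i',\sigma\}$ in some order.

Take the alternating sum of (3) around the cycle. Since $u'-u=e-f'$ and $v-v'=e-f$, we get

$$(e-f')(q)\cdot(e-f)(\bar q)=0\qquad\text{for all }(q,\bar q)\in Q. \tag{4}$$

Suppose $f_l=\{i',\sigma\}$. Let $q$ be the point of $e$ with $q_m\in\Sigma_m$ for all $m$, and let $\bar q$ be the opposite point. Then $(q,\bar q)\in Q$ and both factors in (4) equal 1, which is impossible.

Hence $f_l=\{i,\sigma'\}$ and $f'_l=\{i',\sigma\}$. Now let $q$ be the point of $e$ with $q_l=i$ and $q_m\in\Sigma_m$ for $m\ne l$. Again both factors equal 1, so $(q,\bar q)\notin Q$. This means that $l$ is free for $e$. The $l$-cell through $xy$ contains the edge of type $f$ at $x$ and the edge of type $f'$ at $y$. It therefore contains the cycle. □

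By part 1, the uniform distributions on the $l$-cells, for $l=1,\dots,L$, form a chain. Its halves are the uniform distributions on the levels. We call it the *standard chain* of the graph.

**Lemma 3.6** *Take a disjoint union of graphs from Lemma 3.5. Let $G$ be a $[0,1]$-valued matrix that vanishes on non-edges and is constant on each level of each graph. If $d\ge4$ points are $P_\gamma$-shattered by $G$, then some cell has width at least $d$ and has values differing by at least $2\gamma$ on its two halves.*

**Proof.** Let the points be $x_1,\dots,x_d$. Let $y_A$ be the column witnessing $A\subseteq\{1,\dots,d\}$, and write $y_*$ for the column witnessing the whole set. These columns are distinct. If $i\in A$, then $G(x_i,y_A)>0$, so $x_iy_A$ is an edge.

For distinct $i,i'$ in a proper subset $A$, the 4-cycle on $x_i,x_{i'},y_A,y_*$ lies in a cell. That cell contains the edges $x_iy_*$ and $x_{i'}y_*$, so it does not depend on $A$. Call it $C_{ii'}$.

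A three-element set $A=\{i,i',i''\}$ is a proper subset. The cells $C_{ii'}$ and $C_{ii''}$ share the edges $x_iy_A$ and $x_iy_*$, so they coincide. Hence all the $C_{ii'}$ are one cell, which contains every $x_i$ and every $y_A$ with $|A|\ge2$. Within this cell, $G(x_1,y_*)-G(x_1,y_{\{2,3\}})\ge2\gamma$. □

**Proof of Theorem 2.2.** For each nonempty nondecreasing sequence $s=(s_1,\dots,s_n)$ of positive integers, let $\Gamma_s$ be the graph of Lemma 3.5 whose list of widths consists of $N$ consecutive copies of

$$s_n,\dots,s_2,s_1,s_2,\dots,s_n .$$

For $1\le j\le n$, define a function $\phi_j$ on the levels of $\Gamma_s$ as follows. It starts at 0, rises by $2\gamma/(2j-1)$ across each of the $2j-1$ central layers of each copy, and does not change across the other layers. Then $\phi_j$ ends at 1, and

$$|\phi_j-\phi_1|\le2\gamma\,\frac{j-1}{2j-1}<\gamma .$$

Note that $\phi_j$ changes only across cells of width at most $s_j$. A larger $j$ thus gives smaller jumps, but places them on wider cells.

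Let $S(T)$ be the set of those $s$ for which no $t\in T$ of the same length has $t_j\le s_j$ for all $j$. On the disjoint union of all the graphs $\Gamma_s$, let $F_T$ equal $\phi_1$ on the edges of $\Gamma_s$ when $s\in S(T)$, and 0 everywhere else. Both sides of this union can be effectively identified with $\mathbb N$. Membership in $S(T)$ is decided by finitely many queries to $T$.

All jumps of $\phi_1$ equal $2\gamma$, so part 1 follows from Lemma 3.6.

For part 2, let $(t_1,t_2,\dots)$ be an infinite branch. Each $s\in S(T)$ has an index $j=j(s)$ with $s_j<t_j$. Replace $\phi_1$ by $\phi_{j(s)}$ on each such $\Gamma_s$. The resulting class $\mathcal G$ $\gamma$-approximates $\mathcal F_T$. For $\rho>0$, a jump of at least $2\rho$ occurs only where $j(s)\le\gamma/\rho$, and then only on cells of width less than $t_{j(s)}$. By Lemma 3.6,

$$P_\rho\text{-dim}(\mathcal G)\le\max\{3,t_1,\dots,t_{\lfloor\gamma/\rho\rfloor}\}<\infty .$$

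Hence $\gamma^*(\mathcal G)=0$.

For part 3, fix $K$. The nodes $t\in T$ with $t_j\le K_{2Nj}$ for all $j$ form a finitely branching tree with no infinite branch. By König's lemma this tree is finite. So $s=(K_{2N},K_{4N},\dots,K_{2Nn})$ belongs to $S(T)$ for large $n$. The standard chain of $\Gamma_s$ has height $1/2$. Its $m$-th narrowest layer has width $s_j$ for some $j$ with $m\le N(2j-1)$, so the chain is $K$-wide. Since $K$ was arbitrary, Theorem 2.1 gives $\Delta_0(\mathcal F_T)=1/2$.

For part 4, choose $J$ with $\gamma/(2J-1)\le\eta$ and a node $t\in T$ of length $J$. If $s\in S(T)$ has length at least $J$, use $\phi_J$ on $\Gamma_s$. Otherwise $s_j<t_j$ for some $j$, and we use $\phi_j$. Jumps larger than $2\eta$ now occur only on cells of width less than $\max_jt_j$. By Lemma 3.6, this $\gamma$-approximation has critical scale at most $\eta$. □

**Proof of Corollary 2.1.** The set in question is the projection of the Borel set of pairs $(F,G)$ with $\sup|F-G|<\delta$ and $\inf_kR_k(\mathcal G)=0$. So it is analytic. The trees with an infinite branch form a complete analytic set, which is in particular not Borel [12, Theorem 27.1]. Take $\gamma=1/(2N)<\delta$. The map $T\mapsto F_T$ is continuous, and both assertions follow from parts 2 and 3 of Theorem 2.2. □

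**Proof of Theorem 2.3.** Lemmas 2.1 and 3.1, with $\mathcal G=\mathcal F$, give $\gamma_L(\mathcal F)\le\min\{L\gamma,1/2\}$. The upper bound follows from Theorem 2.1 when $\eta>0$, and is trivial when $\eta=0$.

For the lower bound, put $L_0=\lceil1/(2\gamma)\rceil$. Take the disjoint union, over all $k$, of the graphs of Lemma 3.5 with $L_0$ layers of width $k$. Give level $l$ the value $\min\{2l\gamma,1\}$, and give non-edges the value 0. By Lemma 3.6 the critical scale is at most $\gamma$.

For $L\le L_0$, the first $L$ layers of each standard chain have height $\min\{L\gamma,1/2\}$. Lemmas 2.1 and 3.1 now give $\Delta_\eta\ge\min\{L\gamma,1/2\}-L\eta$. Larger values of $L$ do not increase this expression. □

## 4 Applications to Learning

We use the regression model of [2]. A distribution $\boldsymbol P$ on $X\times[0,1]$ is unknown, and a hypothesis $h$ has risk $\boldsymbol P(\ell_h)$, where $\ell_h(x,z)=(h(x)-z)^2$.

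A learner whose class $\mathcal H$ is not learnable may wish to exchange it for one that is. Define the *price* $\epsilon_0(\mathcal H)$ of the exchange as the infimum of those $\epsilon\ge0$ for which some learnable class $\mathcal G$ satisfies

$$\inf_{g\in\mathcal G}\boldsymbol P(\ell_g)\le\inf_{h\in\mathcal H}\boldsymbol P(\ell_h)+\epsilon\qquad\text{for all }\boldsymbol P. \tag{5}$$

This asks for less than uniform approximation, because the substitute for $h$ may depend on $\boldsymbol P$. The distance to learnability nevertheless controls it.

**Theorem 4.1** *For every class $\mathcal H$,*

$$\Delta_0(\mathcal H)^2\le\epsilon_0(\mathcal H)\le2\Delta_0(\mathcal H).$$

*Consequently, for $0<\epsilon<1/4$, no Borel criterion distinguishes the classes of price at most $\epsilon$ from those of price at least $1/4$.*

**Proof.** The square loss is 2-Lipschitz in the prediction, which gives the upper bound.

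Suppose that a learnable class $\mathcal G$ satisfies (5), and fix $h\in\mathcal H$. Label each point $x$ by $h(x)$. Then (5) and the Cauchy-Schwarz inequality give $\inf_g\boldsymbol E|g-h|\le\sqrt\epsilon$ under every distribution on $X$. By the minimax theorem, for each finite $A\subseteq X$ and each $\tau>0$, some convex combination of members of $\mathcal G$ is within $\sqrt\epsilon+\tau$ of $h$ at every point of $A$.

Let $\overline{\mathcal G}$ be the pointwise closure of the convex hull of $\mathcal G$. It is compact, so it contains a function within $\sqrt\epsilon$ of $h$ everywhere. Moreover $R_k(\overline{\mathcal G})=R_k(\mathcal G)$ for all $k$, so $\gamma^*(\overline{\mathcal G})=0$ by Lemma 2.1. Thus $\Delta_0(\mathcal H)\le\sqrt\epsilon$.

The last assertion follows from Theorem 2.2 with $2\gamma\le\epsilon$, as in the proof of Corollary 2.1. □

Even when a cheap substitute exists, its dimensions may have to grow extraordinarily fast. Recall that the hyperarithmetic functions include the computable ones and are closed under Turing reductions and the Turing jump.

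**Theorem 4.2** *Let $\gamma=1/(2N)$ with $N\ge2$. There is a class $\mathcal H$, given by a computable matrix with finitely many values, such that:*

1. *$P_{\gamma'}\text{-dim}(\mathcal H)\le3$ for all $\gamma'>\gamma$, and some learnable class $\gamma$-approximates $\mathcal H$.*
2. *If a learnable class $\mathcal G$ $\delta$-approximates $\mathcal H$ for some $\delta<1/2$, then $m\mapsto P_{1/m}\text{-dim}(\mathcal G)$ is not bounded by any hyperarithmetic function.*

**Proof.** By a theorem of Kleene, there is a computable tree $T$ that has an infinite branch but no hyperarithmetic one [17, Chapter 16]. Take $\mathcal H=\mathcal F_T$. Part 1 was shown in the proof of Theorem 2.2.

Suppose that a hyperarithmetic function $b$ bounds the dimensions of $\mathcal G$. We may take $\delta$ rational. The covering bound of [2, Section 3] is explicit in the sample size, the scale and the dimension. We can therefore compute from $b$ a nondecreasing sequence $(s_1,s_2,\dots)$ with

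$$R_{s_j}(\mathcal G)\le\frac{1/2-\delta}{4N}\,2^{-j}\qquad\text{for all }j.$$

No initial segment $s$ of this sequence lies in $S(T)$. Otherwise Lemma 3.1, applied to the standard chain of $\Gamma_s$, would give

$$\frac12\le\delta+2N\sum_jR_{s_j}(\mathcal G)<\frac12 .$$

Hence the nodes $t\in T$ with $t_j\le s_j$ for all $j$ form an infinite tree. Both this tree and a bound on its branching are computable from $b$. Its leftmost infinite branch is then computable from the Turing jump of $b$, and so is hyperarithmetic. This contradicts the choice of $T$. □

## 5 Conclusions and open problems

Being almost learnable and being close to a learnable class are different properties. The first is decided by one dimension at one scale. The second is decided by chains of all lengths and widths together, and no countable combination of dimensions captures it. The passage from a dimension to a non-Borel criterion occurs exactly at $\eta=0$.

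One open problem is to identify natural families of classes, closed under the usual operations of statistical modelling, on which $\Delta_0\le C\gamma^*$ for a constant $C$. Example 2.1 shows that functions of distance in a general metric space do not form such a family.

A second concerns online learning, where the $P_\gamma$-dimension is replaced by its sequential counterpart. We do not know whether the distance to the online learnable classes is also non-Borel.
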